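\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\law}{law}

\title{The Exact Tradeoff Between Samples, Passes and Memory\\
for Spiked Gaussian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, including the leading constant, how many passes over a stored
sample are needed to optimize the population PCA objective in the spiked
Gaussian model. Fix the number of spikes and their common strength $\theta$.
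Take $\rho d/\theta^2$ samples in $\R^d$ and $d^{\alpha+o(1)}$ bits of working
memory, with $\rho>1$ and $1\le\alpha<2$ fixed. As $d\to\infty$ there is a sharp
threshold at $(2-\alpha)\log d/\kappa$ passes, where $\kappa>0$ solves
$\kappa=\rho(1-e^{-\kappa})$. Below it, every multi-pass streaming algorithm has
vanishing overlap with the spikes. Above it, an incremental form of
Golub--Kahan bidiagonalization recovers the empirical risk minimizer. Batch
methods, such as Lanczos, need more than twice as many passes.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) is usually run on a sample in order to learn
about the distribution behind it. Arora, Cotter and Srebro~\cite{ACS} argue that
a PCA method should therefore be judged by the time it takes to reach a good
\emph{population} objective. On that basis they favor stochastic approximation
(SA) over batch computation of the empirical risk minimizer (ERM). Their capped
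Matrix Stochastic Gradient (MSG) method keeps SA cheap by storing only $K$
directions.

This argument goes back to~\cite{BB,SS}, along with the expectation that more
data should mean less work. Its usual support is a comparison of the guarantees
of particular methods. To settle the matter one needs to know the best that
\emph{any} method can do. Given $N$ stored samples and a cap on working memory,
how many times must samples be read to do as well as ERM? How much is lost by
working in batch?

We answer these questions for sequential reading in the spiked Gaussian model,
where the covariance has $k$ eigenvalues equal to $1+\theta$ and all others equal
to $1$. Two reference points are known. ERM correlates with the spikes once $N$
exceeds $d/\theta^2$ by a constant factor~\cite{BBP,Paul,BGN}. Linear-memory SA
methods on fresh samples have guarantees with additional
logarithms~\cite{MCJ,JJKNS,AL}, and Dey~\cite{Dey} showed that, for $k=1$, Oja's
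algorithm with its best constant step size has a sharp threshold at
$d\log d/\theta^2$ samples. Methods that reuse samples, such as Lanczos and
variance-reduced PCA~\cite{Shamir}, operate between these two points.

The closest earlier lower bound is that of Simchowitz, El Alaoui and
Recht~\cite{SER}. Using a deformed Wigner matrix, they determine up to constant
factors the number of \emph{matrix-vector products} needed for PCA. That model
excludes methods which update their state during a pass. Lower bounds against
general memory-limited algorithms are known for tensor PCA~\cite{DH}, sparse
PCA~\cite{GHPS} and one-pass PCA on adversarial streams~\cite{PX}; see
also~\cite{MST}. They do not give the pass complexity of the problem studied here.

In this paper we show that, with $N\approx\rho d/\theta^2$ samples and
$d^{\alpha+o(1)}$ bits of memory, the number of reads needed is asymptotically
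\begin{equation}\label{eq:Tstar}
T^*=N\,\frac{(2-\alpha)\log d}{\kappa},\qquad\text{where $\kappa>0$ solves }
\kappa=\rho(1-e^{-\kappa}).
\end{equation}
Here $k$, $\theta$, $\rho>1$ and $\alpha\in[1,2)$ are fixed. The lower bound
(Section~\ref{sec:lower}) allows unlimited computation. It requires that the
reading order not depend on the data and contain at most $d^{o(1)}$ jumps, which
includes ordinary multi-pass streaming. The upper bound
(Section~\ref{sec:igk}) is attained by a new incremental Krylov method. The
formula shows that more data means strictly less work. For batch methods,
$\kappa$ is replaced by $\log\rho<\kappa/2$, and data beyond $\rho=e$ means
\emph{more} work (Section~\ref{sec:batch}).

The main difficulty in the lower bound is that a sample being reread is no longer
independent of the memory. We prove an inequality, sharp under arbitrary
interaction, for the information that a small block of samples can contribute.
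It is similar in spirit to the interactive data processing inequality of Hadar,
Liu, Polyanskiy and Shayevitz~\cite{HLPS} for i.i.d.\ correlated pairs. Our proof
is different, and communication enters our bound divided by $d$.

\section{Problem Setup}\label{sec:setup}

Fix $k\ge1$, $\theta>0$, $\rho>1$ and $\alpha\in[1,2)$, all known to the
algorithm, and let $d\to\infty$. Constants may depend on any fixed parameter.
Logarithms are natural, and $\norm{\cdot}$ is the Euclidean or operator norm.

The population is $\mathcal D=\cN(0,I+\theta UU^T)$, where $U\in\R^{d\times k}$ is
unknown and $U^TU=I$. As in~\cite{ACS}, the problem is
\begin{align}\label{eq:obj}
\text{maximize}:&\ \ \E_{x\sim\mathcal D}[x^TMx]\\
\notag\text{subject to}:&\ \ 0\preceq M\preceq I,\ \tr M=k.
\end{align}
The objective equals $k+k\theta\gain(M)$, where $\gain(M)=\tr(MUU^T)/k$. The
optimum has gain $1$, and a random subspace has expected gain $k/d$.

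We are given $N=\lfloor\rho d/\theta^2\rfloor$ independent samples
$x_1,\dots,x_N$. They are the rows of
\begin{equation}\label{eq:model}
X=\sqrt\theta\,GU^T+Z,
\end{equation}
with $G\in\R^{N\times k}$ and $Z\in\R^{N\times d}$ independent and standard
Gaussian. ERM returns the projection $M_{\rm ERM}$ onto the top $k$ eigenvectors
of $X^TX/N$. Its behavior is known.

\begin{lem}[Benaych-Georges and Nadakuditi~\cite{BGN}]\label{lem:bgn}
Let $X$ have the form~\eqref{eq:model}, with $Z$ standard Gaussian and
independent of $(G,U)$. Suppose $G^TG/N\to I$, $U^TU\to I$ and
$\theta^2N/d\to\rho>1$. Then, in probability, the top $k$ eigenvalues of $X^TX/N$
tend to $\gamma_+=(1+\theta)(1+\theta/\rho)$. The next eigenvalue and
$\norm Z^2/N$ tend to $\gamma_-=(1+\theta/\sqrt\rho)^2<\gamma_+$, and
$\gain(M_{\rm ERM})\to(\rho-1)/(\rho+\theta)$.
\end{lem}

The cited result has exactly orthonormal $G/\sqrt N$ and $U$. The version above
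differs by a perturbation of $X/\sqrt N$ of norm $o(1)$.

A \textbf{sequential algorithm} with $s$ bits of memory and $T$ reads has a state
in $\{0,1\}^s$ and free access to a random seed. It reads samples
$x_{i_1},\dots,x_{i_T}$, in an order that may depend on the seed but not on the
data. We require $i_{t+1}=i_t+1$ at all but $d^{o(1)}$ times, which we call
jumps. Each new state is an arbitrary measurable function of the time, the seed,
the old state and the sample read. The output is a feasible $M$ determined by the
seed and the final state. Any streaming algorithm making $O(\log d)$ passes is of
this form. For example, capped MSG, cycling through the sample at polylogarithmic
precision with cap $K=d^{\alpha-1+o(1)}$, has $s=d^{\alpha+o(1)}$.

\section{Incremental Golub--Kahan}\label{sec:igk}

Golub--Kahan bidiagonalization~\cite{GK} multiplies alternately by $X$ and $X^T$,
orthogonalizing as it goes. It improves its search directions once per pass. We
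instead improve them after every block of samples, using a weighted combination
of the latest outputs of all blocks. Combining the latest contributions of all
blocks is familiar from incremental aggregated gradient methods~\cite{BHG}.

\subsection{The algorithm}

Fix an integer $m\ge1$ and a number $0<a<(2-\alpha)/2$. Split the first $mn$ rows
of $X$ into blocks $X_1,\dots,X_m$ of $n=\lfloor N/m\rfloor$ rows each. Define
$\kappa_m>0$, $r$ and the weights $c_1,\dots,c_m$ by
\[
\frac\rho m\sum_{i=1}^m e^{-\kappa_m i/m}=1,\qquad r=e^{\kappa_m/(2m)},\qquad
c_i=\sqrt{\rho/m}\;r^{-i}.
\]
Then $\sum_ic_i^2=1$ and $\kappa_1=\log\rho$. The sum is a Riemann sum, so
$\kappa_m\to\kappa$ as $m\to\infty$. Put
\[
K=\lceil d^{\alpha-1}\log^2d\rceil,\quad \omega_t=r^t\sqrt{K/d},\quad
t_*=\max\{t:\omega_t\le d^{-a}\},\quad
\ell=\Big\lceil\frac{2a\log d}{\log(\gamma_+/\gamma_-)}\Big\rceil,
\]
and let $\orth(C)=C(C^TC)^{-1/2}$. \textbf{Incremental Golub--Kahan (IGK)} runs
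as follows.
\begin{enumerate}
\item Draw a uniformly random $d\times mK$ matrix with orthonormal columns, and
split it into $V_{1-m},\dots,V_0\in\R^{d\times K}$.
\item For $t=1,\dots,t_*$, read the block $X_j$ with $j\equiv t\pmod m$ and set
\[
Q_t=\sum_{i=1}^mc_iV_{t-i},\qquad Y_t=\orth(L_tX_jQ_t),\qquad
V_t=\orth(R_tX_j^TY_t).
\]
Here $L_t$ projects orthogonally to the earlier matrices
$Y_{t-m},Y_{t-2m},\dots$ of this block, and $R_t$ projects orthogonally to
$V_{1-m},\dots,V_{t-1}$.
\item Let $L$ project $\R^N$ orthogonally to all the $Y_t$, each placed in the
rows of its block. Let $R=R_{t_*}$ and $X'=LXR$. Compute
$W=(X'^TX'/N)^\ell\,V_{t_*}$.
\item Return the projection $M$ onto the top $k$ left singular vectors of $W$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
In the setting of Section~\ref{sec:setup}, for every $\epsilon>0$ there are $m$
and $a$ for which IGK is a sequential algorithm with $d^\alpha\log^{O(1)}d$ bits of
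memory that makes at most $(1+\epsilon)T^*$ reads, in cyclic order, for large $d$.
For every $U$, its output satisfies $\norm{M-M_{\rm ERM}}_F\to0$ in probability.
In particular, $\gain(M)\to(\rho-1)/(\rho+\theta)$ in probability.
\end{theorem}

The analysis uses the standard Gaussian conditioning principle, as
in~\cite{Bolthausen,SER}. Suppose that a standard Gaussian matrix is multiplied on
the left and right by adaptively chosen vectors. Given all the products, its
compression to the orthogonal complements of those vectors is still standard
Gaussian. This gives the following description of step 2.

\begin{lem}\label{lem:growth}
There is a matrix $E\in\R^{K\times k}$, depending only on $U$ and step 1, such
that with probability tending to one,
\[
\norm E=O(1),\quad E^TV_{t_*}^TU=\omega_{t_*}(I+o(1)),\quad
\norm{U-RU}=o(1),\quad\norm{G-LG}=o(\sqrt N).
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:growth}.
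\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Section~\ref{sec:impl} shows that the memory is as claimed and that the number of
passes is at most $\lceil t_*/m\rceil+\ell$. Since
$t_*/m\le(2-\alpha)\log d/\kappa_m$, a large $m$ and a small $a$ give at most
$(1+\epsilon)T^*$ reads.

Condition on $G$ and on steps 1 and 2, and assume the conclusions of
Lemma~\ref{lem:growth}. Since $RQ_t=0$ for all $t\le t_*$, we have
$X'=\sqrt\theta\,(LG)U'^T+Z'$, where $U'=RU$ and $Z'$ is standard Gaussian between
the ranges of $R$ and $L$. These ranges have codimension $o(d)$, so
Lemma~\ref{lem:bgn} applies to $X'$. Let $\hat U$ hold the top $k$ eigenvectors
of $X'^TX'$. The estimates below hold with probability tending to one.

Every unit vector $x$ in the span of $\hat U$ satisfies
\[
\sqrt{\gamma_+}-o(1)\le\norm{X'x}/\sqrt N\le
\sqrt{\gamma_-}+\sqrt\theta\,\norm{U'^Tx}+o(1).
\]
Hence the $k$th singular value $\sigma_k(\hat U^TU')$ is at least a positive
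constant. Write $V_{t_*}E=F_1+F_2$, where the columns of $F_1$ lie in the span of
$U'$ and those of $F_2$ are orthogonal to it. By Lemma~\ref{lem:growth},
$F_1=\omega_{t_*}U'(I+o(1))$. The law of $X'$ is invariant under rotations of the
range of $R$ that fix $U'$, so $\E\norm{\hat U^TF_2}_F^2=O(1/d)$. As
$\omega_{t_*}\ge d^{-a}/r$ and $a<1/2$, we obtain
$\sigma_k(\hat U^TV_{t_*})\ge cd^{-a}$ for a constant $c>0$. Therefore
\[
\sigma_k(\hat U\hat U^TW)\ge cd^{-a}(\gamma_+-o(1))^\ell,\qquad
\norm{W-\hat U\hat U^TW}\le(\gamma_-+o(1))^\ell .
\]
The second bound is $d^{-a+o(1)}$ times the first, so
$\norm{M-\hat U\hat U^T}_F=o(1)$.

Finally, $\norm{X\hat U}_F^2/N\ge\norm{X'\hat U}_F^2/N=k\gamma_+-o(1)$. The top $k$
eigenvalues of $X^TX/N$ tend to $\gamma_+$ and the others are at most
$\gamma_-+o(1)$. This forces $\norm{\hat U\hat U^T-M_{\rm ERM}}_F=o(1)$.
\end{proof}

\subsection{Efficient implementation}\label{sec:impl}

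We store every $V_t$, $Y_t$ and $X_j^TY_t$, which is $O(dK\log d)$ numbers. One
scan of $X_j$ produces both $X_jQ_t$ and $X_j^TX_jQ_t$, at a cost of $O(dK)$
operations per sample. The columns of $Y_t$ are linear combinations of those of
$X_jQ_t,Y_{t-m},Y_{t-2m},\dots$, so $X_j^TY_t$ is obtained without a second scan.
Similarly, $X^TLX$ is $X^TX$ minus the stored low-rank terms
$(X_j^TY_t)(X_j^TY_t)^T$, so each multiplication in step 3 takes one pass.

On the high-probability event used in the analysis, the arguments of $\orth$ have
all singular values of order $\sqrt d$ (Appendix~\ref{app:growth}). The final
singular value gap is at least $d^{-O(1)}$, and all stored numbers are at most
$d^{O(1)}$. Thus each of the $O(\log d)$ stages magnifies small errors by at most
$d^{O(1)}$. Fixed-point arithmetic with $\log^3d$ bits per number changes the
output by $o(1)$.

\section{Runtime and the memory of the algorithm}\label{sec:lower}

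\begin{theorem}\label{thm:lower}
In the setting of Section~\ref{sec:setup}, let $U$ be uniformly random and fix
$\epsilon>0$. Every sequential algorithm with $s\le d^{\alpha+o(1)}$ bits of memory
and $T\le(1-\epsilon)T^*$ reads has $\E[\gain(M)]\to0$.
\end{theorem}

The proof divides the algorithm's information about a spike among small blocks of
samples. Up to an additive term, a block of $n$ samples contributes at most
$\theta^2n/d$ times the total information held \emph{when that block was last
read}. With time $u$ measured in passes, this leads to
$J(u)\lesssim\rho\int_{u-1}^uJ$, whose exponential growth rate is $\kappa$.

\subsection{The contribution of one block}\label{sec:block}

We first consider a single spike with a Gaussian prior. Fix $0<a<1/2$. In this
section and in Appendix~\ref{app:key}, put
\[
n=\lceil d^{1-a}\rceil,\qquad p=n/d,\qquad m=\lceil N/n\rceil .
\]
Let $v\sim\cN(0,I_d)$, and let the blocks be
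\begin{equation}\label{eq:blocks}
X_j=\sqrt{\theta/d}\;g_jv^T+Z_j\in\R^{n\times d},\qquad j=1,\dots,m.
\end{equation}
Here $Z_j$ is standard Gaussian, and $g_j$ is uniform on a sphere in $\R^n$ of a
fixed radius satisfying $|\norm{g_j}^2/n-1|\le n^{-1/4}$. All of $v,g_j,Z_j$ are
independent.

A \emph{protocol} is a sequence of messages. Each message is a function of the
earlier messages and of one block, specified in advance. A block may be used any
number of times. Let $\Pi$ be the transcript. By induction on the messages, every
event $\{\Pi=\pi\}$ is a rectangle $\bigcap_j\{X_j\in A_{j,\pi}\}$. Define
\[
\psi_j=\nabla_v\log\Pr(X_j\in A_{j,\pi}\mid v)\big|_{\pi=\Pi},\qquad
J_j=\E\norm{\psi_j}^2,\qquad J=\sum_jJ_j .
\]
The decomposition of Fisher information over the parties of a protocol is used
in~\cite{BHO}. We write $\MI$ for mutual information.

\begin{lem}\label{lem:fisher}
Each $J_j$ is finite. Appending a message does not decrease $J_j$, and leaves it
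unchanged unless the message uses block $j$. Moreover, $2\,\MI(v;\Pi)\le J$.
\end{lem}
\begin{proof}
Let $\zeta_j=\sqrt{\theta/d}\,Z_j^Tg_j$. Differentiating the Gaussian density gives
$\psi_j=\E[\zeta_j\mid v,\Pi]$, so $J_j$ is finite and nondecreasing. Messages
that use other blocks do not change $A_{j,\pi}$. Given $(v,\Pi)$ the pairs
$(X_j,g_j)$ are independent, so
$\E\langle\psi_i,\psi_j\rangle=\E\langle\zeta_i,\zeta_j\rangle=0$ for $i\ne j$.
Thus $J=\E\norm{\sum_j\psi_j}^2$. The vector $\sum_j\psi_j$ is the gradient of the
log density of $\law(v\mid\Pi)$ with respect to $\cN(0,I)$. The Gaussian
logarithmic Sobolev inequality gives the last claim.
\end{proof}

The next lemma is the central step.

\begin{lem}\label{lem:key}
For every protocol whose transcript has at most $S$ bits, and every $j$,
\[
J_j\le(1+o(1))\,\theta^2p\cdot2\,\MI(v;\Pi)+Cp^{-4}(1+S/d).
\]
The constant $C$ and the $o(1)$ term are uniform over protocols, blocks and
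admissible radii.
\end{lem}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

\paragraph{Growth of information.}
Run the algorithm on the first $N$ rows of~\eqref{eq:blocks}, and fix its seed.
Cut the sequence of reads at every jump and every block boundary, and record the
state at the end of each piece. This is a protocol with $q\le T/n+d^{o(1)}$
messages. Hence $q/m\le T/N+o(1)$ and $S=qs\le d^{\alpha+a+o(1)}$.

Let $J(t)$ be the value of $J$ after $t$ messages, with $J(t)=0$ for $t\le0$. If
block $j$ was last used at time $t_j\le t$, then Lemmas~\ref{lem:fisher}
and~\ref{lem:key} give
\begin{equation}\label{eq:one}
J_j(t)=J_j(t_j)\le\Lambda J(t_j)+B,\qquad
\Lambda=\frac{\rho+o(1)}m,\quad B=d^{\alpha-1+5a+o(1)}.
\end{equation}
Unused blocks contribute zero. The times $t_j$ are distinct and $J$ is
nondecreasing, so
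\[
J(t)\le\Lambda\sum_{i=0}^{m-1}J(t-i)+mB .
\]
Fix $\kappa'>\kappa$. Then
$\Lambda\sum_{i=0}^{m-1}e^{-\kappa'i/m}\to\rho(1-e^{-\kappa'})/\kappa'<1$.
Multiplying the recursion by $e^{-\kappa't/m}$ and maximizing over $t\le q$ gives
$\max_{t\le q}J(t)e^{-\kappa't/m}=O(mB)$. Consequently
\[
J(q)\le d^{\,\alpha-1+6a+(1-\epsilon)(2-\alpha)\kappa'/\kappa+o(1)}.
\]
For $\kappa'$ close to $\kappa$ and $a$ small, the exponent is below $1$. Thus
$\MI(v;\Pi)=o(d)$.

\paragraph{From information to overlap.}
Let $M$ be any function of $\Pi$ with $0\preceq M\preceq I$ and $\tr M\le k$. For
a fixed such matrix, $\log\E e^{v^TMv/4}=-\frac12\log\det(I-M/2)\le k/2$. The
variational formula for relative entropy therefore gives
\[
\E[v^TMv]\le4\,\MI(v;\Pi)+2k=o(d).
\]
With $u=v/\norm v$, it follows that $\E[u^TMu]\to0$. This is uniform over seeds
and admissible radii. Standard Gaussian vectors $g_1,\dots,g_m$ all have
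admissible radii with probability $1-o(1)$. So $\E[u^TMu]\to0$ also when the
samples are i.i.d.\ $\cN(0,I+\theta vv^T/d)$.

\paragraph{Spikes of strength exactly $\theta$.}
Fix $\eta>0$. The event $|\norm v^2/d-1|\le\eta/\sqrt d$ has probability bounded
away from zero, so $\E[u^TMu]\to0$ conditionally on it. On this event, the
relative entropy between $\cN(0,I+\theta vv^T/d)$ and $\cN(0,I+\theta uu^T)$ is
$O(\eta^2/d)$. By Pinsker's inequality, the laws of $N=O(d)$ samples are within
$O(\eta)$ in total variation. Letting $\eta\to0$ shows that $\E[u^TMu]\to0$ for
samples from $\cN(0,I+\theta uu^T)$ with $u$ uniform.

\paragraph{Several spikes.}
Take a one-spike instance in dimension $d-k+1$. Using the seed, append $k-1$
independent $\cN(0,1+\theta)$ coordinates to each sample, the same ones at each
rereading, and apply a common uniform rotation $O$. The result is a $k$-spike
instance with a uniform spike subspace. Given this subspace and the transformed
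data, the image of $u$ is uniform on the unit sphere of the subspace. If $M$ is
the output of a $k$-spike algorithm, then $\E[\gain(M)]=\E[u^TM'u]$, where $M'$ is
the leading $(d-k+1)\times(d-k+1)$ block of $O^TMO$. Since $0\preceq M'\preceq I$
and $\tr M'\le k$, the one-spike bound applies. \qed

\section{Relationship to batch methods}\label{sec:batch}

A \textbf{batch method} with $s$ bits computes, in each pass, a sum
$\sum_{i=1}^N\phi_i(x_i)$ in an abelian group with at most $2^s$ elements. The
functions $\phi_i$ may depend on a seed and on the results of all earlier passes.
The output is determined by the seed and the results. This covers the power
method, Lanczos and full gradient methods in fixed-point arithmetic, as well as
their block versions.

\begin{theorem}\label{thm:batch}
In the setting of Section~\ref{sec:setup}, let $U$ be uniformly random, fix
$\epsilon>0$, and put $T_{\rm batch}=N(2-\alpha)\log d/\log\rho$. Every batch method
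with $s\le d^{\alpha+o(1)}$ bits and at most $(1-\epsilon)T_{\rm batch}$ reads has
$\E[\gain(M)]\to0$. Some batch method with $d^\alpha\log^{O(1)}d$ bits and at most
$(1+\epsilon)T_{\rm batch}$ reads has $\norm{M-M_{\rm ERM}}_F\to0$ in probability.
Moreover, $T_{\rm batch}>2T^*$.
\end{theorem}
\begin{proof}
In the model~\eqref{eq:blocks}, let every block announce its partial sum in every
pass. Let $J(t)$ now denote the value after $t$ passes. The first $t$ passes,
followed by the next message of block $j$ alone, form a protocol.
Lemmas~\ref{lem:fisher} and~\ref{lem:key} give
$J_j(t+1)\le\Lambda(J(t)+J_j(t+1))+B$, with $\Lambda$ and $B$ as
in~\eqref{eq:one}. Summing over $j$ yields $J(t+1)\le(\rho+o(1))J(t)+2mB$. For
small $a$, we get $J=o(d)$ after $(1-\epsilon)(2-\alpha)\log d/\log\rho$ passes.
The remaining three steps of Section~\ref{sec:lowerproof} apply unchanged.

IGK with $m=1$ is a batch method, and $\kappa_1=\log\rho$. The proof of
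Theorem~\ref{thm:upper} gives the upper bound. Finally,
$\rho=e^{\kappa/2}\,(\kappa/2)/\sinh(\kappa/2)<e^{\kappa/2}$, so
$\kappa>2\log\rho$.
\end{proof}

In units of $(2-\alpha)\,d\log d/\theta^2$ reads, the two thresholds are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$\rho$ & $1.1$ & $2$ & $5$ & $10$ & $\to\infty$\\ \hline
Best sequential algorithm, $\rho/\kappa$ & $5.68$ & $1.26$ & $1.01$ & $1.00$ & $1$\\
Best batch method, $\rho/\log\rho$ & $11.54$ & $2.89$ & $3.11$ & $4.34$ & $\infty$
\end{tabular}
\end{center}
The sequential cost $\rho/\kappa=1/(1-e^{-\kappa})$ decreases strictly in $\rho$.
For $\alpha=k=1$, its limit is the threshold of Oja's algorithm on fresh
samples~\cite{Dey}. At $\rho=2$, IGK makes about $26\%$ more reads than that while
using only $O(d)$ distinct samples. The batch cost is smallest at $\rho=e$, where
it equals $e$. So if each kind of method may choose $\rho$, the ratio of their
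infimal costs is exactly $e$.

\section{Conclusions}

For spiked Gaussian PCA with sequential access, formula~\eqref{eq:Tstar} gives the
joint effect of sample size and memory on the number of reads needed to match
ERM. It confirms, in this model, the preference for incremental over batch
computation expressed in~\cite{ACS}, and it measures the advantage. The lower
bound does not cover data-dependent reading orders, or unrestricted random access
such as sampling with replacement. Whether either can beat $T^*$ remains open.

\appendix

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Write $X_j=\sqrt\theta\,G_jU^T+Z_j$, and put
\[
A_t=V_t^TU,\qquad \bar A_t=A_t/\omega_t,\qquad B_t=Y_t^TG_j/\sqrt n,\qquad
\eta=d^{-a/2},
\]
where $j\equiv t\pmod m$. Note that $t_*=O(\log d)$ and
$\omega_0=\sqrt{K/d}\le d^{-a}$ for large $d$.

\paragraph{Initialization.}
With probability tending to one, $\norm{G_j^TG_j/n-I}\le\eta/2$ for every $j$.
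Stacked together, $A_{1-m},\dots,A_0$ are distributed as $mK$ rows of a uniform
orthonormal $d\times k$ matrix. Since $K\to\infty$, with probability tending to one
\[
A_t^TA_u=\omega_0^2(\mathbf 1_{t=u}I+o(1))\qquad(1-m\le t,u\le0).
\]
Put $E=\omega_0^{-1}\sum_{t=1-m}^0r^tA_t$. Then $\norm E=O(1)$, and for $t\le0$ we
have $\norm{\bar A_t}=O(1)$ and $E^T\bar A_t=I+o(1)$. We condition on $G$ and step
1, and assume these events.

\paragraph{One multiplication.}
Let $D\in\{n,d\}$, and let $\mathcal S\subset\R^D$ have codimension at most
$\eta D$. Let $F\in\R^{D\times k}$ have columns in $\mathcal S$, with
$\norm{F^TF-I}\le\eta$. Let $h\in\R^{K\times k}$ have $\norm h\le\eta$. Let $\Xi$
have $K$ independent standard Gaussian columns in $\mathcal S$, and put
\[
C=Fh^T+\Xi/\sqrt D,\qquad\Psi=\Xi^TF/\sqrt D .
\]
By the standard bounds on the singular values of Gaussian matrices, with
probability $1-O(1/d)$ all singular values of $\Xi/\sqrt D$ are $1+O(\eta)$, and
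\begin{equation}\label{eq:noise}
\norm\Psi=O(\omega_0),\qquad
\norm{E^T\Psi}=O(\sqrt{\log d/d})=O(\omega_0/\sqrt{\log d}).
\end{equation}
On this event $C^TC=I+O(\eta)$, and so
\begin{equation}\label{eq:half}
\orth(C)^TF=(C^TC)^{-1/2}(hF^TF+\Psi)=h+\Psi+O\big(\eta(\norm h+\omega_0)\big).
\end{equation}

\paragraph{Induction.}
Let $1\le t\le t_*$, and assume $\norm{A_u},\norm{B_u}\le\omega_u\log d$ for all
earlier $u$. Then
\begin{equation}\label{eq:lost}
\norm{U-R_tU}^2+\norm{G_j-L_tG_j}^2/n=O(d^{-2a}\log^2d)=o(\eta).
\end{equation}
Both projections remove $O(K\log d)=o(\eta d)$ dimensions.

The matrices $V_u$ are mutually orthogonal and $\sum_ic_i^2=1$, so $Q_t$ has
orthonormal columns. It is orthogonal to $Q_{t-m},Q_{t-2m},\dots$, because these
are built from disjoint sets of $V_u$. By Gaussian conditioning, $L_tZ_jQ_t$ has
independent standard Gaussian columns in the range of $L_t$, given the past.
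Hence~\eqref{eq:half} applies to $C=L_tX_jQ_t/\sqrt n$, with $F=L_tG_j/\sqrt n$ and
$h=\sqrt\theta\,Q_t^TU$. Its left side is $B_t$.

Next, $Y_t$ is orthogonal to the earlier $Y_u$ of its block, and the range of
$R_t$ is orthogonal to $Q_u$ for every $u\le t$. So $R_tZ_j^TY_t$ is also
conditionally standard Gaussian. Now~\eqref{eq:half} applies to
$C=R_tX_j^TY_t/\sqrt d$, with $F=R_tU$ and $h=\sqrt{\theta n/d}\,B_t$. Its left side
is $A_t$.

We have $Q_t^TU=\sum_ic_iA_{t-i}$ and $\theta\sqrt{n/d}=\sqrt{\rho/m}+O(1/d)$.
Combining the two applications and dividing by $\omega_t$ gives
\begin{equation}\label{eq:renewal}
\bar A_t=\sum_{i=1}^mc_i^2\bar A_{t-i}+\frac{\Psi_t}{\omega_t}
+O\Big(\eta\max_{u<t}\norm{\bar A_u}+\eta r^{-t}\Big),
\end{equation}
where $\Psi_t$ satisfies~\eqref{eq:noise}. The first term is a convex combination,
so
\[
\max_{u\le t}\norm{\bar A_u}\le(1+O(\eta))\max_{u<t}\norm{\bar A_u}+O(r^{-t}).
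\]
Since $\eta t_*\to0$ and $r>1$, it follows that $\norm{A_t}=O(\omega_t)$ and
$\norm{B_t}=O(\omega_t)$, uniformly in $t$. This closes the induction, with total
failure probability $O(\log d/d)$. Summing these bounds as in~\eqref{eq:lost}
proves the last two claims of the lemma.

Finally, multiply~\eqref{eq:renewal} by $E^T$. Step $t$ increases
$\max_{u\le t}\norm{E^T\bar A_u-I}$ by at most $O(r^{-t}/\sqrt{\log d}+\eta)$.
These increments sum to $o(1)$, so $E^T\bar A_{t_*}=I+o(1)$. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\paragraph{Standard inequalities.}
Let $\nu\propto e^{-\Phi}$ be a smooth probability measure on a complete connected
Riemannian manifold, with $\mathrm{Ric}+\nabla^2\Phi\succeq c>0$. By
\cite{BE,OV}, every probability measure $Q$ with a smooth positive density
satisfies
\begin{equation}\label{eq:BE}
W_2^2(Q,\nu)\le\frac2c\,\KL(Q\,\|\,\nu)\le
\frac1{c^2}\,\E_Q\Big\lVert\nabla\log\frac{dQ}{d\nu}\Big\rVert^2 ,
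\end{equation}
where $W_2$ is the quadratic transport distance. The first inequality holds for
all $Q$. Also, $1$-Lipschitz functions have variance at most $1/c$ under $\nu$.
Haar measure on $SO(d)$ with the Frobenius metric has $c=(d-2)/4$~\cite{Meckes}.
On spheres and on $SO(d)$, geodesic distance dominates Euclidean distance.

We use two Gaussian consequences. First, the mean of $Q$ is within
$\sqrt{2t\,\KL(Q\,\|\,\cN(x,tI))}$ of $x$. Second, the channel
$z\mapsto\lambda z+\sqrt{1-\lambda^2}\,\cN(0,I)$ contracts relative entropy with
respect to $\cN(0,I)$ by the factor $\lambda^2$.

\paragraph{A Markov chain.}
Drop the index $j$ from $X_j$ and $g_j$, and let $X_-$ denote the other blocks.
Put
\[
D=\MI(v;\Pi),\qquad\Delta=1+S/d,\qquad
\sigma^2=\frac1{1+\theta\norm g^2/d},\qquad y=\sigma^2\sqrt{\theta/d}\,X^Tg .
\]
The number $\sigma^2=1-O(p)$ is deterministic. Given $(X,g)$, the law of $v$ is
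$\cN(y,\sigma^2I)$. Thus $z=(v-y)/\sigma$ is standard Gaussian and independent of
$(X,g)$, and $y\sim\cN(0,(1-\sigma^2)I)$.

Let $\delta=p^{3/4}$, so that $p=o(\delta)$ and $\delta^2=o(p)$. Using fresh
randomness, split $v-y$ into independent parts $\xi-y\sim\cN(0,\delta I)$ and
$v-\xi\sim\cN(0,(\sigma^2-\delta)I)$. Then $\xi\sim\cN(0,\tau I)$ with
$\tau=1-\sigma^2+\delta=(1+o(1))\delta$, and
\begin{equation}\label{eq:chain}
(X,g)\;-\;y\;-\;\xi\;-\;v\;-\;X_-
\end{equation}
is a Markov chain. Conditioning on a prefix of the transcript multiplies the joint
law by a function of $X$ and a function of $X_-$. So~\eqref{eq:chain} remains a
Markov chain given any prefix.

Let $w$ be $y$ or $\xi$, let $\Pi'$ be a prefix, and let $b$ be the next message.
If $b$ uses $X$, then $\MI(w;v\mid\Pi',b)\le\MI(w,b;v\mid\Pi')=\MI(w;v\mid\Pi')$.
If $b$ uses another block, the same holds with $w$ and $v$ exchanged. Hence
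$\MI(w;v\mid\Pi)\le\MI(w;v)<\infty$. By the chain rule,
\begin{equation}\label{eq:cond}
\MI(v;\Pi\mid y)\le D,\qquad\MI(\xi;\Pi\mid v)\le\MI(\xi;\Pi).
\end{equation}

\paragraph{Step 1: the other blocks cannot aim at the row space of $X$.}
Let $P$ project onto the row space of $X$, which has dimension $n$. Let $\mu$ and
$I+H$ be the mean and covariance of $z$ given $(y,\Pi)$. We claim that
\begin{equation}\label{eq:step1}
\E\norm{P\mu}^2\le(1+o(1))\,2pD+Cp^{-3}\Delta .
\end{equation}

Let $h_i$ be the eigenvalues of $H$, and let $\varphi(h)=h-\log(1+h)$. Gaussians
maximize entropy for a given covariance, so~\eqref{eq:cond} gives
\begin{equation}\label{eq:maxent}
\E\Big[\norm\mu^2+\sum_i\varphi(h_i)\Big]\le2\,\MI(v;\Pi\mid y)\le2D .
\end{equation}
The variables $z$ and $X$ are independent both unconditionally and given
$(y,\Pi)$. Computing $\E[z^TPz]$ in these two ways gives
$n=\E\tr(P(\mu\mu^T+I+H))$. Together with the same identity for $\E\norm z^2$,
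this yields
\begin{equation}\label{eq:identity}
\E\norm{P\mu}^2=-\E\tr(PH),\qquad\E\norm\mu^2=-\E\tr H .
\end{equation}
Let $H'$ be $H$ with each eigenvalue replaced by $\min(h_i,1/p)$, and let
$\bar P=\E[P\mid y,\Pi]$. Since $H'\preceq H$,
\begin{equation}\label{eq:split}
\E\norm{P\mu}^2\le-\E\tr(\bar PH')\le-p\,\E\tr H'
+\big(\E\norm{\bar P-pI}_F^2\;\E\norm{H'}_F^2\big)^{1/2}.
\end{equation}
From $\varphi'(h)=h/(1+h)$ we get, for all $h>-1$,
\[
(h-1/p)_+\le(1+p)\,\varphi(h),\qquad\min(h,1/p)^2\le(4/p)\,\varphi(h).
\]
By~\eqref{eq:maxent} and~\eqref{eq:identity}, these imply
\[
-\E\tr H'=\E\big[\norm\mu^2+\tr(H-H')\big]\le2(1+p)D,\qquad
\E\norm{H'}_F^2\le8D/p .
\]

It remains to bound $\bar P$. The vector $y$ lies in the row space of $X$. By
rotation invariance, given $y$ we may write $P=OP_0O^T$. Here $P_0$ is a fixed
rank-$n$ projection with $P_0y=y$, and $O$ is Haar distributed on the copy of
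$SO(d-1)$ fixing $y$. In particular, $\E[P\mid y]$ has eigenvalue $1$ along $y$
and $(n-1)/(d-1)$ on $y^\perp$, so $\norm{\E[P\mid y]-pI}_F^2\le2$. The map
$O\mapsto OP_0O^T$ is $2$-Lipschitz in Frobenius norm, and
$\MI(O;\Pi\mid y)\le S$. So~\eqref{eq:BE} gives
$\E\norm{\bar P-\E[P\mid y]}_F^2\le CS/d$. Therefore
$\E\norm{\bar P-pI}_F^2\le C\Delta$. The last term of~\eqref{eq:split} is at most
$C\sqrt{\Delta D/p}\le p^2D+C'p^{-3}\Delta$, which proves~\eqref{eq:step1}.

\paragraph{Step 2: decoupling $g$ from the transcript.}
Let $\Omega=XX^T$. Given $g$, the columns of $X$ are independent
$\cN(0,I+\theta gg^T/d)$ vectors. So the law of $g$ given $X$ is the measure
$\nu_\Omega$ on its sphere with density proportional to
\[
\exp\big(\tfrac12\sigma^2\theta\,g^T(\Omega/d-I)g\big).
\]
Call $\Omega$ \emph{good} if $\norm{\Omega/d-I}\le C\sqrt p$. For a large constant
$C$, Gaussian singular value bounds show that this fails with probability at most
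$e^{-cn}$. For good $\Omega$, the exponent has spherical Hessian of norm
$O(\sqrt p)$. The sphere has Ricci curvature $(n-2)/\norm g^2=1-o(1)$. Thus
$\nu_\Omega$ satisfies~\eqref{eq:BE} with $c=1-o(1)$.

Given $X$ and $\Pi=\pi$, the density of $g$ with respect to $\nu_\Omega$ is
proportional to
\[
F(y)=\Pr(X_i\in A_{i,\pi}\text{ for all }i\ne j\mid y).
\]
Since $v=y+\sigma z$, differentiating the Gaussian density gives
$\nabla\log F(y)=\mu/\sigma$. The Euclidean gradient with respect to $g$ is
therefore $\sigma\sqrt{\theta/d}\,X\mu$. For good $\Omega$ its squared norm is at
most $(1+o(1))\theta\norm{P\mu}^2$, and the spherical gradient is no longer.

Given $(X,\Pi)$, couple $g$ optimally with $\tilde g\sim\nu_\Omega$, and put
$\tilde y=\sigma^2\sqrt{\theta/d}\,X^T\tilde g$. For good $\Omega$ we have
$\norm{y-\tilde y}^2\le(1+o(1))\theta\norm{g-\tilde g}^2$. The vector $\tilde y$
has the same law as $y$, so by Cauchy--Schwarz the other values of $\Omega$
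contribute $O(de^{-cn/2})$ to $\E\norm{y-\tilde y}^2$. Hence~\eqref{eq:BE} gives
\begin{equation}\label{eq:step2}
\E\norm{y-\tilde y}^2\le(1+o(1))\,\theta^2\,\E\norm{P\mu}^2+1 .
\end{equation}

\paragraph{Step 3: decoupling the orientation of $X$.}
Write $X=\Omega^{1/2}[I_n\ 0]\,O^T$, with $O$ now Haar distributed on $SO(d)$ and
independent of $\Omega$. The last $d-n$ columns of $O$ are drawn with fresh
randomness. Then $\tilde y=Ow$, where $w\in\R^d$ is
$\sigma^2\sqrt{\theta/d}\,\Omega^{1/2}\tilde g$ padded with zeros. The conditional
law of $\tilde g$ given $(\Omega,O,\Pi)$ is $\nu_\Omega$. So $w$ is independent of
$(O,\Pi)$ given $\Omega$.

Given $(\Omega,\Pi)$, couple $O$ optimally with a Haar rotation $O^\circ$, again
using fresh randomness. As $\MI(O;\Pi\mid\Omega)\le S$, inequality~\eqref{eq:BE}
gives $\E\norm{O-O^\circ}_F^2\le CS/d$. The measure $\nu_\Omega$ is symmetric, so
for good $\Omega$ the variance bound gives $\E[ww^T\mid\Omega]\preceq CI$. Given
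$(\Omega,\Pi)$, the vector $w$ is independent of $(O,O^\circ)$. Treating the other
values of $\Omega$ as before, we obtain
\[
\E\norm{\tilde y-O^\circ w}^2\le C\,\E\norm{O-O^\circ}_F^2+1\le C'\Delta .
\]
Given $\Pi$, the direction of $O^\circ w$ is uniform. Let $y^\circ$ have this
direction, and let its length be an independent copy of $\norm y$. Then $y^\circ$
has law $\cN(0,(1-\sigma^2)I)$ and is independent of $\Pi$. Since
$\norm w=\norm{\tilde y}$, we have
$\E\norm{O^\circ w-y^\circ}^2=2\operatorname{Var}\norm y\le2$. Combining this
with~\eqref{eq:step1} and~\eqref{eq:step2},
\begin{equation}\label{eq:step3}
\mathcal W:=\big(\E\norm{y-y^\circ}^2\big)^{1/2}\le
(1+o(1))\,\theta\sqrt{2pD}+Cp^{-3/2}\sqrt\Delta .
\end{equation}

\paragraph{Step 4: from transport to information about $\xi$.}
Let $Q=\law(\xi\mid y,\Pi)$ and $\mathcal K=\KL(Q\,\|\,\cN(y,\delta I))$. Expanding
the Gaussian log density,
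\[
\KL(Q\,\|\,\cN(y^\circ,\delta I))
=\mathcal K+\frac{\langle\E_Q\xi-y,\;y-y^\circ\rangle}\delta
+\frac{\norm{y-y^\circ}^2}{2\delta}
\le\Big(\sqrt{\mathcal K}+\frac{\norm{y-y^\circ}}{\sqrt{2\delta}}\Big)^2,
\]
where we used $\norm{\E_Q\xi-y}^2\le2\delta\mathcal K$. Averaging over
$(y,y^\circ)$ given $\Pi$ turns the two measures on the left into
$\law(\xi\mid\Pi)$ and $\cN(0,\tau I)$. By joint convexity of relative entropy and
Minkowski's inequality,
\[
\sqrt{\MI(\xi;\Pi)}\le\sqrt{\E\mathcal K}+\mathcal W/\sqrt{2\delta}.
\]
Given $(y,\Pi)$, the vector $(\xi-y)/\sqrt\delta$ is obtained from $z$ by the
Gaussian channel with $\lambda^2=\delta/\sigma^2$. So~\eqref{eq:cond} gives
$\E\mathcal K\le\delta D/\sigma^2$, and
\begin{equation}\label{eq:step4}
\sqrt{2\delta\,\MI(\xi;\Pi)}\le\delta\sqrt{2D}/\sigma+\mathcal W .
\end{equation}

\paragraph{Step 5: from $\xi$ to the Fisher information.}
Given $v$, the law of $\xi$ is $\cN(\tau v,\tau(1-\tau)I)$. By~\eqref{eq:chain},
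$\Pr(X\in A_{j,\pi}\mid v)=\E[\Pr(X\in A_{j,\pi}\mid\xi)\mid v]$. Differentiating
in $v$ gives
\[
\psi_j=\frac{\E[\xi-\tau v\mid v,\Pi]}{1-\tau}.
\]
The Gaussian bound on the mean and~\eqref{eq:cond} now yield
\[
J_j\le\frac{2\tau}{1-\tau}\,\MI(\xi;\Pi\mid v)\le(1+o(1))\,2\delta\,\MI(\xi;\Pi).
\]
Insert~\eqref{eq:step4} and~\eqref{eq:step3}. Since $\delta=o(\sqrt p)$,
\[
\sqrt{J_j}\le(1+o(1))\,\theta\sqrt{2pD}+Cp^{-3/2}\sqrt\Delta .
\]
Squaring, with $(x+x')^2\le(1+p)x^2+(1+1/p)x'^2$, proves the lemma. \qed

\end{document}
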